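# Look Beyond the Losses: Gradient Inner Products Beat Reweighting by Noisy Losses in Nonconvex Group DRO

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of minimizing the worst of $k$ smooth nonconvex group losses, when each query returns a freshly perturbed loss and gradient. Group-DRO weights the groups using their losses. Piratla et al. (2022) hypothesized that it is essential to also model how group gradients interact. We prove a query complexity form of this hypothesis.

Our lower bounds apply to *loss-driven* methods. These may compute nonnegative weights from the whole history of observed losses, and may use arbitrary step sizes, momentum, Adam and checkpoints. They may not use gradient norms or inner products, weight decay, or iterate averaging during training. With $O(\log(1/\epsilon))$ groups, they need $\tilde\Omega(\epsilon^{-6})$ queries to find an $\epsilon$-stationary point, even if gradients are exact and every such point is nearly globally optimal. This bound is tight up to logarithms for Lipschitz losses. A reweighting method that uses gradient inner products needs only $\tilde O(\epsilon^{-5})$ queries, or $\tilde O(\epsilon^{-4})$ with exact gradients. The gap is polynomial for every fixed $k\ge6$. With two groups and exact gradients, we construct problems on which reaching the same worst-group loss takes $O(\epsilon^{-4})$ queries with inner products and $\tilde\Omega(\epsilon^{-6})$ for any loss-driven method.

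## 1 Introduction

A model with low average loss can be poor on some groups of the data. The usual remedy is to reweight the groups during training. Group-DRO (Sagawa et al., 2020) moves weight towards groups with high loss. Piratla et al. (2022) objected that a loss does not say what training on one group does to the others. Their Common Gradient Descent (CGD) sets the weights from inner products between group gradients.

Their theorem does not show that this information helps. It gives a stationary point of the *average* loss, which uniform weights also find. In multi-task learning, the benefit of such gradient information has been disputed on empirical grounds (Kurin et al., 2022; Xin et al., 2022). An example on which Group-DRO fails would not settle the matter, since a better rule based on losses might succeed. We therefore ask:

*Can gradient inner products make worst-group training faster than every rule that computes the weights from observed losses?*

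We show that they can, for smooth nonconvex losses observed with fresh noise. The rules we compare against are the loss-driven methods of Definition 1. They include Group-DRO run with SGD, momentum or Adam, but exclude gradient norms, weight decay and iterate averaging during training.

- **Loss-driven methods need $\epsilon^{-6}$ queries.** With logarithmically many groups, this is their cost for an $\epsilon$-stationary point, up to logarithms (Theorem 1). The bound holds with exact gradients, and is attained for Lipschitz losses (Theorem 4).
- **Inner products are polynomially faster.** A method that takes the same kind of steps needs $O(k^2\epsilon^{-5})$ queries, or $O(k^2\epsilon^{-4})$ with exact gradients (Theorem 2). This beats our lower bound for every fixed $k\ge6$.
- **Two groups already give a gap in worst-group loss.** On a constructed family with exact gradients, the two costs of reaching the same loss are $O(\epsilon^{-4})$ and $\tilde\Omega(\epsilon^{-6})$ (Theorem 3).

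The lower bounds are the main contribution. The algorithms adapt known techniques, which we credit in Section 5.

## 2 Method

**Problem statement.** There are $k\ge2$ groups with $L$-smooth losses $\ell_1,\dots,\ell_k$ on a Euclidean space of arbitrary dimension. Write $\ell=(\ell_1,\dots,\ell_k)$ and $F=\max_i\ell_i$. Training starts at $\theta^0=0$, and $F(\theta^0)-\inf F\le\Delta$.

A *query* $(\theta,i)$ returns unbiased estimates of $\ell_i(\theta)$ and $\nabla\ell_i(\theta)$, with mean squared errors at most $\sigma_0^2$ and $\sigma^2$ respectively. Every query uses fresh randomness, as in one-pass training.

To allow checkpoints, we let a method grow a tree of iterates rooted at $\theta^0$. It may query any existing iterate $\theta$, or give it a child $\theta-d$. The *branch* of $\theta$ consists of $\theta$ and its ancestors.

**Definition 1.** A method is *loss-driven* if it satisfies the following conditions.

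1. Its choices of what to query and which iterate to extend depend only on a random seed and the loss values received so far.
2. The coordinate $d_j$ of a step from $\theta$ depends only on that information and on the $j$-th entries of the gradients received on the branch of $\theta$.
3. If all those entries are nonnegative, then $d_j\ge0$. If all are nonpositive, then $d_j\le0$.

The final output may be any linear combination of the iterates and the received gradients.

For example, $d$ may be any nonnegative combination of gradients on the branch, with coefficients computed from losses. This covers greedy and online Group-DRO and softmax weighting, with any batch sizes, step sizes and momentum. Coordinatewise optimizers such as AdaGrad, Adam and signSGD are also covered.

Algorithm 1 departs from Definition 1 only in condition 2. It measures the losses rarely. In between, it uses inner products to account for what each step does to each group. Let $\mathcal P_k$ denote the probability simplex.

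> **Algorithm 1: Reweighting with tracked interactions**
>
> **Input:** iterations $T$, period $K$, batch sizes $B$ and $B_0$.
>
> For $t=0,\dots,T-1$:
>
> 1. If $K$ divides $t$, set each $v_i$ to the mean of $B_0$ loss estimates at $\theta^t$.
> 2. Set each $g_i$ to the mean of $B$ gradient estimates at $\theta^t$.
> 3. Choose $\alpha\in\mathcal P_k$ maximizing $\langle\alpha,v\rangle-\frac1{4L}\sum_{i,j}\alpha_i\alpha_j\langle g_i,g_j\rangle$.
> 4. Set $\theta^{t+1}=\theta^t-\frac1{2L}\sum_j\alpha_jg_j$.
> 5. Set each $\bar g_i$ to the mean of fresh gradient estimates at $\theta^t+\frac bB(\theta^{t+1}-\theta^t)$, for $b=1,\dots,B$.
> 6. Update $v_i\leftarrow v_i-\frac1{2L}\sum_j\alpha_j\langle\bar g_i,g_j\rangle$ for each $i$.

## 3 Convergence Analysis

In this section, we compare Algorithm 1 with the whole class of loss-driven methods. We first extend first order stationarity to the worst-group loss.

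**Definition 2.** A point $\theta$ is *$\epsilon$-stationary* if $\Psi(\theta)\le\epsilon^2$, where
$$\Psi(\theta)=\min_{\alpha\in\mathcal P_k}\Big\{\Big\|\sum_i\alpha_i\nabla\ell_i(\theta)\Big\|^2+4L\big(F(\theta)-\langle\alpha,\ell(\theta)\rangle\big)\Big\}.$$

This asks for a mixture of nearly worst groups with a small gradient. We can now state the main result.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $k,N\ge2$ be integers, $\sigma\ge0$, $\sigma_0>0$ and $\Delta L/\epsilon^2\ge Ck^2N$. There is a distribution over problems such that:*

*(a) All losses have the same known value at $\theta^0$, and every $\epsilon$-stationary point has $F\le\inf F+\Delta/1000$.*

*(b) Any loss-driven method that makes fewer than*
$$c\,\frac{\Delta L}{k^2N\epsilon^2}\,\min\Big\{N^{k-1}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big),\ \frac{\sigma_0^2L^2}{k^4N^2\epsilon^4}\Big\}$$
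*queries outputs a point with $F\ge\inf F+\Delta/10$, with probability at least $0.9$.*

So the landscape has no bad stationary points, yet the method misses a constant fraction of the possible improvement. We outline the argument here and give the complete proof in Appendix B.

*Proof outline of Theorem 1.* Progress requires passing a chain of stages. Each stage has a door hidden at one of $N^{k-1}$ locations, namely the one where all group losses are equal. The location is set by how much each loss fell during the previous stage.

Until the door is found, gradients reveal this only through the size of one entry, whose sign never changes. By the time that entry depends on the secret, its coordinate has irreversibly stopped influencing the others. A loss-driven method must therefore search the locations or estimate the secret from noisy losses. These options give the two terms of the minimum. ∎

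**Theorem 2.** *Let $\Delta L\ge\epsilon^2$, $\sigma_0>0$ and $K\ge1$. For a large absolute constant $C$, run Algorithm 1 with*
$$T=\lceil C\Delta L/\epsilon^2\rceil,\qquad B=\lceil CK(1+k\sigma^2/\epsilon^2)\rceil,\qquad B_0=\lceil Ck\sigma_0^2L^2/\epsilon^4\rceil.$$
*It makes $2kTB+k\lceil T/K\rceil B_0$ queries. A uniformly random one of $\theta^0,\dots,\theta^{T-1}$ is $\epsilon$-stationary with probability at least $0.9$.*

The proof is in Appendix C. To compare the two theorems, fix $L,\Delta,\sigma_0,\sigma$ and let $\epsilon\to0$. Choosing $K=\lceil1/(\epsilon(\sigma+\epsilon))\rceil$ gives $O(k^2(\sigma\epsilon^{-5}+\epsilon^{-4}))$ queries, and Table 1 follows.

| Groups | Gradients | $N$ | Loss-driven methods | Algorithm 1 |
|---|---|---|---|---|
| fixed $k$ | noisy | $\lceil\epsilon^{-2/(k+1)}\rceil$ | $\Omega(\epsilon^{-6+6/(k+1)})$ | $O(\epsilon^{-5})$ |
| fixed $k$ | exact | $\lceil\epsilon^{-4/(k+1)}\rceil$ | $\Omega(\epsilon^{-6+12/(k+1)})$ | $O(\epsilon^{-4})$ |
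| $1+\lceil4\log_2\frac1\epsilon\rceil$ | noisy | $2$ | $\tilde\Omega(\epsilon^{-6})$ | $\tilde O(\epsilon^{-5})$ |
| $1+\lceil4\log_2\frac1\epsilon\rceil$ | exact | $2$ | $\tilde\Omega(\epsilon^{-6})$ | $\tilde O(\epsilon^{-4})$ |

Table 1: Queries needed for an $\epsilon$-stationary point. The first two rows give a polynomial gap for every $k\ge6$.

The gap is exponential when the loss noise is large enough. Suppose that gradients are exact, the initial losses are known, and $\Delta L/\epsilon^2=Ck^2$. With $K=T$, Algorithm 1 can start from the known losses and use $O(k^5)$ queries, whatever $\sigma_0$ is. For large $\sigma_0$, Theorem 1 with $N=2$ requires $\Omega(2^k)$ queries.

Two groups suffice if we compare the worst-group losses reached, on a landscape that may have bad stationary points.

**Theorem 3.** *Fix $L,\Delta,\sigma_0>0$, and let $k=2$ and $\sigma=0$. There is $c>0$ such that, for all small $\epsilon$, some distribution over problems and some number $F^\circ$ satisfy the following, each with probability at least $0.9$.*

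*(a) With $K=T$ and the parameters of Theorem 2, Algorithm 1 reaches $F(\theta^T)\le F^\circ$ in $O(\epsilon^{-4})$ queries.*

*(b) Any loss-driven method making fewer than $c\,\epsilon^{-6}/\log^3(1/\epsilon)$ queries outputs a point with $F\ge F^\circ+\Delta/20$.*

*Proof outline of Theorem 3.* At each stage, the two groups push different coordinates. Advancing the worse group's coordinate opens the next stage, while advancing the other blocks it. Which group is worse is a fresh secret at every stage. Checkpoints allow many guesses, but polynomially many guesses pass only logarithmically many stages. Appendix D has the complete proof. ∎

Finally, the exponent $6$ cannot be raised.

**Theorem 4.** *Fix $L,\Delta,\sigma_0,\sigma,G$, and suppose that each $\ell_i$ is also $G$-Lipschitz. A loss-driven method finds an $\epsilon$-stationary point with probability at least $0.9$ using $O(k^2\log k\cdot\epsilon^{-6})$ queries.*

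The proof is in Appendix E. The problems in Theorem 1 are $O(\sqrt{\Delta L}+\epsilon k^{3/2})$-Lipschitz, so the last two lower bounds in Table 1 are tight up to logarithms.

## 4 Qualitative Analysis

This section gives intuition for the results and their assumptions.

### 4.1 Short steps: *losses carry a weaker signal*

Near stationarity, a safe step has length about $\epsilon/L$, and loss changes of order $\epsilon^2/L$ matter. Estimating such a change from losses takes about $\sigma_0^2L^2/\epsilon^4$ queries. Estimating it from the inner product of a gradient with the step takes about $\sigma^2/\epsilon^2$.

### 4.2 Long steps: *weak signals can be amplified*

That calculation is not a lower bound. If the losses are linear, a step $-\eta\nabla\ell_j$ changes $\ell_i$ by $-\eta\langle\nabla\ell_i,\nabla\ell_j\rangle$. With a huge $\eta$, a loss-driven method reads the inner product almost exactly and then returns to a checkpoint. Our constructions prevent this by placing each secret where its effect on the losses stays bounded for every step size.

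### 4.3 Exact losses: *the distinction disappears*

If $\sigma_0=0$, a tiny step recovers the same inner product by a finite difference. Evaluating one example's loss at two points does this for that example's gradient. This is why we assume fresh noise in the losses.

## 5 Related Work

**Group reweighting.** Group-DRO is due to Sagawa et al. (2020), and the hypothesis we study is due to Piratla et al. (2022). Zhai et al. (2023) show, under assumptions on the weights, that reweighting in overparameterized linear models and wide networks ends near the ERM solution. Their result concerns the limit of training, while ours concerns the information used to set the weights. In multi-task learning, Yu et al. (2020) use gradient inner products and Liu et al. (2023) replace them with loss differences.

**Upper bounds.** Rafique et al. (2022) obtain about $\epsilon^{-6}$ queries for weakly convex–concave problems. Their method uses proximal terms and averaging, so it lies outside Definition 1. Theorem 4 adapts its two-loop idea to our class, using optimistic exponential weights (Rakhlin and Sridharan, 2013).

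Steps 3 and 4 of Algorithm 1 form the classical prox-linear step. Zhang and Xiao (2022) and Tran-Dinh et al. (2020) combine it with periodic refreshes and same-example loss differences to obtain $\epsilon^{-5}$; see also Chen et al. (2025). Tracking values through Jacobians appears in Ruszczyński (2021), and tracking by integration along the path appears in Arjevani et al. (2020). We claim neither novelty nor optimality for the rate in Theorem 2.

**Lower bounds.** We borrow coordinate chains from Carmon et al. (2020) and Bernoulli masking from Arjevani et al. (2023). Wu et al. (2026) and Song and Xu (2026) prove lower bounds for zero-respecting algorithms on general nonconvex–concave problems. Those bounds allow the algorithm to inspect its gradients, so they do not separate the two kinds of reweighting. Our problems are polynomially easier once inner products may be used.

## 6 Conclusion

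For smooth nonconvex worst-group training with freshly perturbed losses, gradient inner products give a polynomial saving over every loss-driven method. This holds for stationarity with six or more groups, and for the worst-group loss on a constructed two-group family. With logarithmically many groups and Lipschitz losses, the optimal exponent for loss-driven methods is $6$.

**Limitations and Future work:** The lower bounds do not cover weight decay, negative weights, or averaging during training. They also exclude gradient norms, so they do not show that off-diagonal inner products are needed once the diagonal is known. The positive results concern Algorithm 1 and not CGD itself. The hard problems are constructed, and we make no claim about test accuracy on benchmarks. The exact loss-driven exponent for fixed $k$ is not determined here.

# Appendix

## A Common Tools

In the lower bounds, we fix the method's seed. If it stops early, we pad its run with dummy queries.

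**Fact 1 (thresholds).** Suppose that the $j$-th entry of every received gradient is nonpositive. Then $\theta_j$ is nondecreasing along each branch, and stays zero until a nonzero entry is received on that branch. For any $a$, the value $\min\{\theta_j,a\}$ at a child is determined by its value at the parent, the observed losses, and the $j$-th entries received at iterates with $\theta_j<a$.

The first two claims follow from condition 3. For the last, if the parent has $\theta_j\ge a$, so does the child. Otherwise the parent's whole branch has $\theta_j<a$, and condition 2 applies.

**Fact 2 (comparison).** Consider two sequential experiments with $q$ observations. Each observation is a Gaussian of variance $\tau^2$, possibly with an independent bit that has the same law in both experiments. If, given the same past, the means differ by at most $\mu$, then the total variation distance is at most $\mu\sqrt q/(2\tau)$.

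This follows from the chain rule for KL divergence and Pinsker's inequality.

**Fact 3 (counting).** Call a phase of a run *short* if it is reached and then completed using at most $q$ queries. Suppose that each of $U$ disjoint phases is short with probability at most $1/20$. Then the probability of completing all of them in fewer than $Uq/2$ queries is at most $0.1$.

Indeed, more than $U/2$ of them would have to be short, and Markov's inequality applies.

**Building blocks.** Let $S(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is $C^2$ and $0\le S'\le2$. For $M\ge2$, define
$$\varphi(t)=\int_{-\infty}^tS(r+2)S(2-r)\,dr,\qquad R(t)=\int_0^t\big[S(-r)+S(r)S(2M+1-r)\big]dr.$$
Both have derivatives in $[0,1]$ and second derivatives bounded by an absolute constant. Moreover:

- $0\le\varphi\le3$, $\varphi(0)=3/2$, $\varphi'=1$ on $[-1,1]$, and $\varphi=3$ on $[2,\infty)$.
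- $R(0)=R'(0)=0$, $R\le2M+1$, and $R'=1$ on $(-\infty,-1]\cup[1,2M]$.

## B Proof of Theorem 1

### B.1 Construction

Set $m=k-1$, $\lambda=200k$ and $M=8\lambda kN$. Let $n=2U$, with $U$ chosen below. The parameter is $\theta=(x,y)\in\mathbb R^m\times\mathbb R^n$.

Let $u_1,\dots,u_m$ be the standard basis of $\mathbb R^m$ and $u_k=-\sum_{i\le m}u_i$. Let $b_1=0$, and draw $b_2,\dots,b_n$ independently and uniformly from $\{2,4,\dots,2N\}^m$. Then $\lambda|\langle u_i,b_s\rangle|\le M/4$. The door locations $z_s=b_1+\dots+b_s$ are at distance at least $2$ from each other.

Let $\beta(x)=S(2-4\|x\|^2)$. It equals $1$ for $\|x\|\le1/2$, vanishes for $\|x\|^2\ge1/2$, and has $\|\nabla\beta\|\le12$. Put $\chi_s=S(y_s/M-1)$, with $\chi_0=1$ and $\chi_{n+1}=0$. Define
$$D_s=\chi_{s-1}\,\beta(x-z_s)\,\varphi(y_s),\qquad z(y)=\sum_{s=1}^n\chi_{s-1}b_s,$$
$$f=-\sum_{s=1}^n\big[R(y_s)+D_s+\chi_{s+1}\varphi(y_s)\big],\qquad \ell_i=f+\lambda\langle u_i,x-z(y)\rangle .$$

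All losses equal $-3/2$ at the origin. Since $\sum_iu_i=0$, we have
$$F\ge f\ge-n(2M+7)\ge-5UM.\tag{1}$$

The doors $D_s$ have disjoint supports. Every other nonlinear term involves at most two consecutive coordinates of $y$. Hence each $\ell_i$ is $L_0$-smooth for an absolute constant $L_0\ge1$. It is also $O(\sqrt n+k^{3/2})$-Lipschitz. Writing $D=\sum_sD_s$, we have $\|\nabla_xf\|\le36$ and $\|\nabla D\|\le40$.

A query draws independent $Z\sim\mathcal N(0,1)$ and $\xi\sim\mathrm{Bernoulli}(p)$, and returns
$$\ell_i+\tau Z\qquad\text{and}\qquad\nabla\ell_i+(1-\xi/p)\nabla D.$$
Thus the doors' contribution to the gradient is multiplied by $\xi/p$. The gradient estimate is unbiased, with mean squared error at most $1600(1/p-1)$.

**Scaling.** The actual losses are $A\,\ell_i(\theta/\rho)$, where $\rho=4L_0\epsilon/L$ and $A=4\epsilon\rho$. They are $L$-smooth, and gradients are scaled by $4\epsilon$. Choose
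$$\tau=\frac{\sigma_0}A,\qquad \frac1p=1+\frac{\sigma^2}{1600(4\epsilon)^2},\qquad U=\Big\lfloor\frac{\Delta}{5MA}\Big\rfloor.$$
The noise bounds then hold, and (1) bounds the initial gap by $\Delta$. The hypoth!esis on $\Delta L/\epsilon^2$ gives $U\ge1$, so $UMA\ge\Delta/10$. Rescaling preserves Definition 1, and we work in unscaled units below.

### B.2 The landscape

Omitting terms with an index outside the construction, differentiation gives
$$-\partial_{y_s}\ell_i=R'(y_s)+\big[\chi_{s-1}\beta(x-z_s)+\chi_{s+1}\big]\varphi'(y_s)+\chi_s'\big[\beta(x-z_{s+1})\varphi(y_{s+1})+\varphi(y_{s-1})+\lambda\langle u_i,b_{s+1}\rangle\big].\tag{2}$$
Only $\chi_s'\lambda\langle u_i,b_{s+1}\rangle$ can be negative. It is at least $-1/2$, and is nonzero only on $M<y_s<2M$, where $R'=1$. So (2) is nonnegative everywhere, and is at least $1/2$ for $y_s\in(-\infty,-1]\cup[1,2M]$. It stays nonnegative when the door terms are multiplied by $\xi/p$.

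**Lemma 1.** *At an $\epsilon$-stationary point, $F\le f+2$ and $y_s>2M$ for all $s$.*

*Proof.* In unscaled units, some $\alpha\in\mathcal P_k$ satisfies
$$\Big\|\sum_i\alpha_i\nabla\ell_i\Big\|\le\tfrac14,\qquad\sum_i\alpha_i(F-\ell_i)\le1.$$
The $x$-part of the first bound gives $|\alpha_i-\alpha_k|\le37/\lambda$. Hence every $\alpha_i\ge1/k-74/\lambda\ge1/(2k)$, and $\sum_i(F-\ell_i)\le2k$.

The numbers $t_i=\langle u_i,x-z(y)\rangle$ sum to zero, so $\sum_i(F-\ell_i)=\lambda k\max_it_i$. Thus $\max_it_i\le2/\lambda$. This gives $F\le f+2$, and also
$$\|x-z(y)\|\le\sum_i|t_i|\le4k/\lambda\le\tfrac12.$$

By (2), each coordinate is either *closed*, with $|y_s|<1$, or *open*, with $y_s>2M$. If $s$ is closed and $s+1$ is open, then (2) is at least $1$ for every group, which is impossible. So the open coordinates form an initial segment.

If a first closed coordinate $s$ exists, then $\chi_{s-1}=1$ and $z(y)=z_s$. Hence $\beta(x-z_s)=1$, and (2) is again at least $1$. Therefore all coordinates are open. ∎

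By Lemma 1, an $\epsilon$-stationary point has $F\le-n(2M-1)+2$. By (1), this is within $8n+2\le18U$ of $\inf F$. After scaling, the difference is at most $18\Delta/(5M)\le\Delta/1000$. This proves part (a).

Let $V$ be the subspace on which $y_s=0$ for all $s>U$. On $V$ we have $F\ge-U(2M+1)-6n$. Taking all $y_s=2M$ and $x=z(y)$ shows that $\inf F\le-n(2M-1)$. Therefore
$$F-\inf F\ge U(2M-15)\ge UM\quad\text{on }V.\tag{3}$$
For part (b), it remains to confine the iterates and the received gradients to $V$.

### B.3 The cost of a stage

Stage $1$ starts with the run. Stage $s$ ends at its first *hit*, a query with $\xi=1$ and $\|x-z_s\|<1$. Stage $s+1$ then starts.

**Lemma 2.** *All iterates have $y\ge0$. If an iterate has $y_s>0$, then stage $s$ ended before it was created, and $y_{s-1}>M$ when $s\ge2$. Before stage $s$ ends, no received gradient has a nonzero $y_s$-entry.*

*Proof.* Fact 1 applies to every coordinate of $y$. We use induction on time. At an iterate with $y_s=0$, the induction hypothesis gives $y_{s+1}=0$. The returned $y_s$-entry there is $-(\xi/p)\chi_{s-1}\beta(x-z_s)$.

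If this entry is nonzero, then $\xi=1$ and $\|x-z_s\|<1$. For $s\ge2$ we also have $y_{s-1}>M$, so stage $s-1$ has already ended. Hence stage $s$ ends at this query or has ended earlier.

An iterate with $y_s>0$ needs such a query at one of its ancestors. Monotonicity along the branch preserves $y_{s-1}>M$. ∎

**Lemma 3.** *Let $q=\min\{N^m/(40p),\ \tau^2/(1600M^2)\}$. Each stage $s\ge2$ is short with probability at most $1/20$.*

*Proof.* Condition on $b_1,\dots,b_{s-1}$ and on the entire run before stage $s$. All earlier queries had $y_r=0$ for $r\ge s-1$, so their answers do not involve $b_s$. Thus $b_s$ is still uniform.

Modify the oracle by deleting the contribution of $D_s$ from the returned gradients, leaving the loss values unchanged. Nothing changes before the first hit, so the time of that hit has the same law. In the modified run, $y_r$ stays zero for $r\ge s$, and $y_r>0$ still implies $y_{r-1}>M$.

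Call the sequence of loss values and bits $\xi$ in this stage the *view*. For an iterate $\theta$, obtain $\theta^\circ$ by replacing $y_{s-1}$ with $\min\{y_{s-1},M\}$. We claim that $\theta^\circ$ is a function of the preceding view that does not depend on $b_s$.

We prove this by induction, checking the entries of a returned gradient.

- The entries for $x$ and $y_1,\dots,y_{s-2}$ do not involve $b_s$. They involve $y_{s-1}$ only through $\varphi(y_{s-1})$ and $\chi_{s-1}\varphi'(y_{s-2})$. The first is determined by $\theta^\circ$. The second is zero, because $y_{s-1}>0$ implies $y_{s-2}>M$.
- When $y_{s-1}<M$, the entry for $y_{s-1}$ is determined by $\theta^\circ$ and $\xi$, because $\chi'_{s-1}=0$.

Condition 2 and Fact 1 complete the induction.

The value $\ell_i(\theta^\circ)$ does not involve $b_s$, since $\chi_{s-1}=0$ at $\theta^\circ$. Passing from $\theta^\circ$ to $\theta$ changes only $R(y_{s-1})$, $D_s$, $\chi_{s-1}\varphi(y_{s-2})$ and $z(y)$. Hence
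$$|\ell_i(\theta)-\ell_i(\theta^\circ)|\le(M+1)+3+3+M/4\le2M.$$

Consider a reference experiment that reports $\ell_i(\theta^\circ)+\tau Z$ instead. Its view is independent of $b_s$. Each queried $x$ is at distance less than $1$ from at most one of the $N^m$ possible door locations, and $\xi$ is fresh. So a hit occurs within $q$ queries with probability at most $qp/N^m\le1/40$.

For each value of $b_s$, a hit is an event determined by the view. By Fact 2, returning to the modified run adds at most $M\sqrt q/\tau\le1/40$ to its probability. ∎

Apply Fact 3 to stages $2,\dots,U+1$. With probability at least $0.9$, a method making fewer than $Uq/2$ queries does not finish stage $U+1$. By Lemma 2 its output then lies in $V$, where (3) gives a scaled gap of at least $\Delta/10$. Substituting the values of $U,M,p,\tau$ into $Uq/2$ proves part (b). ∎

## C Proof of Theorem 2

At iteration $t$, write
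$$d_t=\sum_i\alpha_ig_i,\qquad\zeta_t=\max_i\|g_i-\nabla\ell_i(\theta^t)\|,\qquad e_t=\|v-\ell(\theta^t)\|_\infty,$$
with $v$ as in step 3. Then $\mathbb E\zeta_t^2\le k\sigma^2/B$. Smoothness and the variance bound imply, by induction, that each $d_t$ has a finite second moment.

Optimality of $\alpha$ gives, for every $i$,
$$v_i-\frac{\langle g_i,d_t\rangle}{2L}\le\langle\alpha,v\rangle-\frac{\|d_t\|^2}{2L}.$$
Using smoothness and $\zeta_t\|d_t\|\le\|d_t\|^2/4+\zeta_t^2$, we obtain
$$F(\theta^{t+1})\le\langle\alpha,\ell(\theta^t)\rangle-\frac{\|d_t\|^2}{4L}+\frac{\zeta_t^2}{2L}+2e_t.$$
Since $\|\sum_i\alpha_i\nabla\ell_i(\theta^t)\|^2\le2\|d_t\|^2+2\zeta_t^2$, it follows that
$$F(\theta^{t+1})\le F(\theta^t)-\frac{\Psi(\theta^t)}{16L}-\frac{\|d_t\|^2}{8L}+\frac{\zeta_t^2}L+2e_t.\tag{4}$$

Step 6 adds two errors to each $v_i$. The Riemann sum error is at most $\|d_t\|^2/(4LB)$. The sampling error is a martingale difference with conditional variance at most $\sigma^2\|d_t\|^2/(4L^2B)$.

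Consider one period of at most $K$ iterations, and let $W$ be the sum of $\mathbb E\|d_t\|^2$ over it. For $t$ in this period,
$$\mathbb Ee_t\le\sigma_0\sqrt{\frac k{B_0}}+\frac W{4LB}+\sqrt{\frac{k\sigma^2W}{4L^2B}}\le\sigma_0\sqrt{\frac k{B_0}}+\frac W{16LK}+\frac{2Kk\sigma^2}{LB}.$$
The last step uses $B\ge8K$ and the AM–GM inequality.

When (4) is summed over the period, the term $-W/(8L)$ absorbs the contribution of $W$ to the errors. Summing over all periods yields
$$\frac1T\sum_{t<T}\mathbb E\Psi(\theta^t)\le\frac{16L\Delta}T+\frac{80Kk\sigma^2}B+32L\sigma_0\sqrt{\frac k{B_0}}\le\frac{\epsilon^2}{10}$$
for large $C$. Markov's inequality proves the theorem. ∎

## D Proof of Theorem 3

### D.1 Construction

Use $R$ with $M=25$. Put $\varphi_0=\varphi-3/2$ and $P(t)=S((t-2)/8)$. For $i\in\{1,2\}$, let $\bar i=3-i$.

Stage $s\in\{1,\dots,n\}$ has three coordinates $a_{s,1},a_{s,2},y_s$. Let $J_1=1$, and draw secrets $J_2,\dots,J_{n+1}$ independently and uniformly from $\{1,2\}$. Define the gates
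$$\Gamma_{s,i}=S(a_{s,i}-40)\Big[1-S\Big(\frac{a_{s,\bar i}-10}{16}\Big)\Big],\qquad\gamma_1=1,\qquad\gamma_{s+1}=\Gamma_{s,J_s}.$$
Put $\kappa_s=3-2J_s$. Choose $\delta_{s,1},\delta_{s,2}\in[0,200]$, one of them zero, with
$$\delta_{s,1}-\delta_{s,2}=98.5\,\kappa_s-100\,\kappa_{s+1}.$$
The losses are $\ell_i=100\cdot\mathbb 1[i=1]-\sum_sH_{s,i}$, where
$$H_{s,i}=\gamma_s\Big[\varphi_0(a_{s,i})\big(1-P(a_{s,\bar i})\big)+\varphi_0(y_s)\Big]+R(a_{s,1})+R(a_{s,2})+R(y_s)+\delta_{s,i}S(y_s-30).$$

Each $H_{s,i}$ is at most $400$, is nonnegative on the nonnegative orthant, and vanishes when the coordinates of stage $s$ are zero. It involves only two consecutive stages. So the losses are $L_0$-smooth for an absolute constant, which we take to be at least $10^6$.

On the nonnegative orthant, all partial derivatives of $\ell_i$ lie in $[-500,0]$. The only positive contributions occur for $a_{s,j}\in[2,26]$. They are at most $3/8$, while $R'=1$ there. Hence the iterates stay in the orthant, and Fact 1 applies to every coordinate.

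Scale as in Appendix B, now with $\rho=L_0\epsilon/L$ and $A=\epsilon\rho$. Set $n=\lfloor\Delta/(400A)\rfloor$. Gradients are exact, and unscaled losses have Gaussian noise of standard deviation $\tau=\sigma_0/A$.

We show that, in unscaled units, Algorithm 1 lowers $F$ by at least $78n$, while a loss-driven method lowers it by at most $40n$. This suffices, because $38nA\ge\Delta/20$ for small $\epsilon$.

### D.2 Proof of part (a)

Let $\eta=1/(2L_0)$. Each coordinate increases by at most $0.01$ per step and never exceeds $52$. The accumulated Riemann sum error is therefore at most
$$\frac{L_0}B\sum_t\|\theta^{t+1}-\theta^t\|^2\le\frac{2L_0n}B\le1,$$
using $B\ge T\ge400L_0n$. By Chebyshev's inequality, the initial error is at most $1$ with probability at least $0.9$. On this event, $\|v-\ell\|_\infty\le2$ throughout.

Write $a_s=a_{s,J_s}$, and call $a_{s,\bar J_s}$ the *wrong* coordinate. We prove by induction on time that
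$$\gamma_s>0\ \text{ and }\ a_s<10\quad\Longrightarrow\quad\alpha_{J_s}=1.\tag{5}$$
Assume (5) at all earlier times. The trajectory so far has three properties.

1. All wrong coordinates are zero. At zero, such a coordinate is pushed only by group $\bar J_s$, and only under the hypothesis of (5).
2. If $a_s>40$, then $y_s>40$. The two coordinates agree until they exceed $30$. After that, $a_s$ moves by $\eta$ per step up to $40$, while $y_s$ moves by at least $\eta$ per step up to $50$.
3. If $a_s>40$, then $\gamma_s=1$. For $s\ge2$, reaching this value takes at least $20/\eta$ steps after $a_{s-1}$ exceeds $40$. During those steps, $a_{s-1}$ passes $41$.

Now suppose that $\gamma_s>0$ and $a_s<10$. Every earlier stage has $a_r,y_r>40$ and $\gamma_r=1$. Every later stage is zero, and $y_s=a_s$. The choice of the $\delta_{r,i}$ telescopes to give
$$\ell_{J_s}-\ell_{\bar J_s}=100-\gamma_s\varphi_0(a_s)\ge98.$$

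The two gradients differ only in the coordinates $a_{s,1},a_{s,2},a_{s-1}$. Hence
$$\eta\langle g_{J_s}-g_{\bar J_s},g_{J_s}\rangle\le1<94\le v_{J_s}-v_{\bar J_s}.$$
By concavity, step 3 has the unique maximizer $\alpha_{J_s}=1$. This proves (5).

Once $\gamma_s=1$, the coordinate $a_s$ moves by at least $\eta$ per step until it passes $41$. So all stages are passed within $42n/\eta\le T$ steps. Each then has $R(a_s)+R(y_s)\ge78$, which proves part (a).

### D.3 Proof of part (b)

Here the *view* is the sequence of loss values. Since gradients are exact, each iterate is a function of the view and the secrets.

**Lemma 4.** *For a fixed view, the following quantities at any iterate depend on the secrets only through $J_1,\dots,J_{s-1}$:*
$$a_{r,i}\ \ (r<s),\qquad\min\{a_{s,i},10\},\qquad\min\{y_r,2\}\ \ (r\le s).$$

*Proof.* We use induction on time. The gradient entry for $a_{r,i}$, with $r<s$, involves only the secrets $J_{r-1},J_r$. It involves stage $r+1$ only through $\varphi_0$ and $P$, which are constant beyond $2$ and $10$ respectively. So it is determined by the listed quantities.

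The same holds for the entry for $a_{s,i}$ when $a_{s,i}<10$, since neither $\Gamma_{s,1}$ nor $\Gamma_{s,2}$ varies with $a_{s,i}$ there. It also holds for the entry for $y_r$ when $y_r<2$. Condition 2 and Fact 1 complete the induction. ∎

By monotonicity, at most one of $\Gamma_{s,1},\Gamma_{s,2}$ is ever positive on a given branch. Call its index, if there is one, the branch's *guess* at stage $s$.

For a fixed view, this guess depends only on $J_1,\dots,J_{s-1}$. Indeed, before a guess is made on the branch, both gates vanish together with their gradients. Up to and including the iterate that makes the guess, the coordinates $a_{s,i}$ are therefore driven only by their own values and by $\gamma_s$. Lemma 4 determines $\gamma_s$.

A stage stays zero until its gate is positive at a queried iterate on the branch. Thus $\gamma_{s+1}>0$ requires correct guesses at all stages up to $s$.

Let $h=\lceil4\log_2(1/\epsilon)\rceil+1$ and $U=\lfloor n/(10h)\rfloor$. For $j=0,\dots,U-1$, put $s=jh+1$. Phase $j$ follows phase $j-1$ and ends at the first query with $\gamma_{s+h}>0$.

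At the start of phase $j$, all stages from $s$ onward are zero in every iterate. So the past involves only $J_1,\dots,J_s$. Condition on these secrets and on the past. The later secrets remain independent and uniform.

Remove the terms $H_{r,i}$ with $r\ge s+h$ from the reported losses. They vanish until the phase ends, so its duration is unchanged. Compare this run with a reference experiment that also removes the terms with $s\le r<s+h$. The means of the reported losses differ by at most $400h$.

In the reference experiment, the reported mean is a function of the view and $J_1,\dots,J_s$. This follows from Lemma 4, since the entry for $y_r$ involves only $y_r$, $\gamma_r$ and $\delta_{r,i}$. So the reference view is independent of the later secrets.

Condition on this view and reveal $J_{s+1},\dots,J_{s+h-1}$ in order. A given queried iterate guesses all of them with probability at most $2^{-(h-1)}$. By a union bound and Fact 2, the phase ends within $q$ queries with probability at most
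$$q\,2^{-(h-1)}+200h\sqrt q/\tau.$$
This is at most $1/20$ for $q=c'\epsilon^{-4}/h^2$, with $c'>0$ small enough.

By Fact 3, with probability at least $0.9$, fewer than $Uq/2=\Omega(\epsilon^{-6}/h^3)$ queries do not complete all the phases. All iterates and received gradients are then supported on the first $Uh\le n/10$ stages, and so is the output. It lowers $F$ by at most $40n$. ∎

## E Proof of Theorem 4

We describe one round starting at $\theta$. Compute means $g_i$ of $B$ gradient estimates, and let $\zeta=\max_i\|g_i-\nabla\ell_i(\theta)\|$. Obtain one vector $o_0$ of loss estimates at $\theta$. For $j=1,\dots,I$, set
$$\alpha_j\propto\exp\big(\nu(o_0+o_1+\dots+o_{j-1})\big),\qquad\theta_j=\theta-\frac1{2L}\sum_i\alpha_{j,i}g_i,$$
and obtain fresh loss estimates $o_j$ at $\theta_j$.

The next round starts at $\bar\theta=\frac1I\sum_j\theta_j$. Like each $\theta_j$, this point is a child of $\theta$ whose step is a nonnegative combination of the $g_i$, with coefficients computed from losses. So the method is loss-driven.

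Let $\Phi(w)=\nu^{-1}\log\sum_ie^{\nu w_i}$ and $w_j=o_1+\dots+o_j$. Then $\alpha_j=\nabla\Phi(w_{j-1}+o_0)$. Smoothness and convexity of $\Phi$ give
$$\Phi(w_j)\le\Phi(w_{j-1}+o_0)+\langle\alpha_j,o_j-o_0\rangle+\tfrac\nu2\|o_j-o_0\|_\infty^2\le\Phi(w_{j-1})+\langle\alpha_j,o_j\rangle+\tfrac\nu2\|o_j-o_0\|_\infty^2.$$

The Lipschitz and variance bounds imply $\mathbb E\|o_j-o_0\|_\infty^2=O(k)$. The summed loss noise has expected $\ell_\infty$ norm at most $\sigma_0\sqrt{kI}$. Summing over $j$ with $\nu=\sqrt{\log k/(kI)}$ therefore gives
$$\mathbb E\Big[\max_i\frac1I\sum_j\ell_i(\theta_j)-\frac1I\sum_j\langle\alpha_j,\ell(\theta_j)\rangle\Big]=O\Big(\sqrt{\frac{k\log k}I}\Big).\tag{6}$$

Each function $\ell_i+\frac L2\|\cdot-\theta\|^2$ is convex, so
$$F(\bar\theta)\le\max_i\frac1I\sum_j\Big[\ell_i(\theta_j)+\frac L2\|\theta_j-\theta\|^2\Big].\tag{7}$$
Smoothness and completing the square give
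$$\langle\alpha_j,\ell(\theta_j)\rangle+\frac L2\|\theta_j-\theta\|^2\le\langle\alpha_j,\ell(\theta)\rangle+\frac{\zeta^2-\|\sum_i\alpha_{j,i}\nabla\ell_i(\theta)\|^2}{4L}\le F(\theta)+\frac{\zeta^2-\Psi(\theta)}{4L}.\tag{8}$$

Combine (6)–(8) and sum over $T$ rounds. The starting point of a uniformly random round satisfies
$$\mathbb E\Psi\le\frac{4L\Delta}T+\frac{k\sigma^2}B+O\Big(\sqrt{\frac{k\log k}I}\Big).$$
This is at most $\epsilon^2/10$ for suitable $T=O(\epsilon^{-2})$, $B=O(k\epsilon^{-2})$ and $I=O(k\log k\cdot\epsilon^{-4})$. The method makes $kT(B+I+1)=O(k^2\log k\cdot\epsilon^{-6})$ queries, and Markov's inequality completes the proof. ∎
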